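# Random Means Independent of Their Residuals, and Parameter Priors for Discrete DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $U_1,\dots,U_n$ be independent random vectors. Call a random vector $T$ a *mean* of them if it is uniformly close to them whenever they are close to each other. No formula for $T$ is assumed, and $T$ may depend on additional randomness. We determine all cases in which $T$ is independent of the residuals $U_i-T$ and has a positive, twice continuously differentiable density. Up to a linear change of coordinates, they are the products of normal, log-gamma and log-Dirichlet blocks.

Bayes' rule defines such a mean. We use this to find every prior density for a complete discrete DAG model under which a given node is globally independent when placed first and locally independent when placed last. We assume only that the prior density of that node's marginal distribution is positive and locally bounded. Non-Dirichlet solutions exist for all numbers of states, which answers a question of Rusakov and Geiger.

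## 1 Introduction

Bayesian learning of a directed acyclic graphical (DAG) model needs a parameter prior for each candidate structure. Two assumptions make this manageable [20]. Global independence says that different nodes have independent parameters. Local independence says that the rows of a node's conditional probability table are independent. If both hold in every complete structure, the prior is Dirichlet [10, 13]. Later work removed the density assumption from this theorem and extended it to decomposable graphs [3, 16].

For Gaussian models with at least three nodes, global independence suffices to force the normal-Wishart prior [11]. Rusakov and Geiger [19] asked whether the discrete case is similar and showed that it is not. They also reduced the Dirichlet characterization to three statements about one node: it is globally independent as a first node, and it is both globally and locally independent as a last node. They left open whether the second global statement can be removed, even for two binary variables. Removing it replaces a pointwise functional equation by an integral equation with an unknown kernel.

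We solve this equation as a case of a problem that does not mention graphs or tables. In log-ratio coordinates, the marginal distribution of a node is a randomly weighted mean of its rows. Global independence makes this mean independent of the residuals. So we ask: *which independent random vectors have some mean that is independent of its residuals?*

Two answers are classical. Independence of the arithmetic mean and the residuals characterizes the normal law [9, 14]. Independence of a sum and the proportions characterizes the gamma law [15]. These theorems, like the recent work on independence preserving maps (see [12]), begin with a given transformation. When the mean is an unspecified equivariant function of the observations, the question is tied to sufficiency for a location parameter [7, 8]. The mean in Bayes' rule is not a function of the rows, so it falls under neither approach.

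Our main result, Theorem 3, covers all means, random or not, in every dimension and for any number of vectors, provided that the mean has a positive $C^2$ density. Besides the normal and gamma cases there is exactly one more building block, and it is Dirichlet. Thus one property of vectors in $\mathbb R^p$ produces all three families. Theorem 2 derives the corresponding DAG priors with no differentiability assumption. Theorem 5 shows that the rows are Dirichlet if local independence also survives a single observation.

## 2 DAG Models

A complete discrete DAG model represents every positive joint distribution of finitely many finite-valued variables. Its parameters are the conditional distributions of each node given its predecessors. As in [13, 19], one prior on the joint distribution induces the priors of all complete models.

Fix a node $Y$ with $k\ge2$ states. Let $X$ be the tuple of all other nodes, with $n\ge2$ joint states. A plus sign in a subscript denotes summation over that index. Put

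$$\theta_{ij}=P(X=i,Y=j),\qquad y_j=\theta_{+j},\qquad w_{ij}=\frac{\theta_{ij}}{\theta_{+j}},\qquad z_{ij}=\frac{\theta_{ij}}{\theta_{i+}} .$$

When $Y$ is first, its parameter is $y=(y_j)$, and the parameters of the other nodes are in one-to-one correspondence with $W=(w_{ij})$. When $Y$ is last, its parameters are the rows $Z_i=(z_{i1},\dots,z_{ik})$.

### 2.1 Parameter Priors

**Assumption 1 (Regularity)** The prior has a density on the open simplex. The induced density of $y$ is positive almost everywhere and bounded on compact subsets of its open simplex.

**Assumption 2 (Global independence as a first node)** $y$ is independent of $W$.

**Assumption 3 (Local independence as a last node)** $Z_1,\dots,Z_n$ are mutually independent.

The closest earlier result is Theorem 9 of [19].

**Theorem 1 (Rusakov and Geiger)** *Suppose that the prior has a positive, twice differentiable density and satisfies Assumptions 2 and 3. If in addition $(Z_1,\dots,Z_n)$ is independent of $(\theta_{1+},\dots,\theta_{n+})$, then the prior is Dirichlet.*

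Equation 24 of [19] expresses Assumptions 2 and 3 for $n=k=2$. The question posed there is whether it has a measurable solution that is not Dirichlet.

## 3 Two Node Networks

Our assumptions concern only the two node networks $X\to Y$ and $Y\to X$. We first construct priors that satisfy them. Choose positive numbers $a_{ij}$, $c_j$ and $\lambda$, with $\lambda=1$ if $k\ge3$.

1. Draw independent gamma variables $\gamma_{ij}$ with shapes $a_{ij}$ and unit scale, and set
$$y_j\propto c_j\gamma_{+j}^{\lambda},\qquad \beta_{ij}=\gamma_{ij}/\gamma_{+j},\qquad r_{ij}=(\beta_{ij}/\beta_{ik})^\lambda .$$
2. Draw $v$ from the set $\{v\in(0,\infty)^n:\sum_i v_ir_{ij}=1\text{ for all }j\}$, using any conditional distribution that depends only on $r=(r_{ij})$.
3. Set $\theta_{ij}=y_jv_ir_{ij}$.

The set in step 2 is almost surely nonempty. For $\lambda=1$ it contains $v_i=\beta_{ik}$. For $k=2$ we have $r_{i2}=1$ and $\min_i r_{i1}<1<\max_i r_{i1}$.

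The column sums $\gamma_{+j}$ are independent of $\beta$, so Assumption 2 holds. Also $z_{ij}\propto c_j\gamma_{ij}^\lambda$ as a function of $j$, so Assumption 3 holds.

**Theorem 2** *A prior that satisfies Assumption 1 satisfies Assumptions 2 and 3 if and only if it is given by this construction.*

The proof of necessity is in Appendix A.4.

If $n\le k$, then $r$ has rank $n$ almost surely and step 2 leaves no choice. If also $k\ge3$, the solutions are therefore exactly the scaled Dirichlet densities (see [6])

$$p(\theta)=C\,\prod_{i,j}\theta_{ij}^{a_{ij}-1}\Big(\sum_j\theta_{+j}/c_j\Big)^{-a_{++}} .\tag{1}$$

Equation 1 gives a positive analytic solution for every $n$ and $k$. It is Dirichlet only when all $c_j$ are equal. Hence the additional hypothesis of Theorem 1 can never be dropped.

For two binary variables, the solutions satisfying Assumption 1 form a six-parameter family. The row parameter $z=z_{i1}$ has density proportional to

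$$\frac{z^{a_{i1}/\lambda-1}(1-z)^{a_{i2}/\lambda-1}}{\big[(z/c_1)^{1/\lambda}+((1-z)/c_2)^{1/\lambda}\big]^{a_{i1}+a_{i2}}} .$$

### 3.1 The Functional Equation

Define $T,U_1,\dots,U_n\in\mathbb R^{k-1}$ by $T_j=\log(y_j/y_k)$ and $U_{ij}=\log(z_{ij}/z_{ik})$. Bayes' rule gives

$$U_{ij}-T_j=\log\frac{w_{ij}}{w_{ik}},\qquad e^{T_j}=\sum_i w_{ik}\,e^{U_{ij}} .\tag{2}$$

By Assumption 3, the $U_i$ are independent. By Assumption 2 and the first identity, $T$ is independent of the array of residuals $R=(U_i-T)_{i=1}^n$. By the second identity, $T_j$ lies between $\min_iU_{ij}$ and $\max_iU_{ij}$.

Now consider any independent $U_1,\dots,U_n$ in $\mathbb R^p$ and any $T$ that has a density $G$ and is independent of $R$. Each $U_i=T+R_i$ then has a density $g_i$. Put

$$D=(U_i-U_n)_{i<n},\qquad S=T-U_n .$$

Let $\rho$ be the density of $D$, and let $f_d$ be the conditional law of $S$ given $D=d$. The pair $(D,S)$ is a function of $R$, so it is independent of $T$. Computing the density of $(U_n,D)$ in two ways gives, with $d_n=0$,

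$$\prod_{i=1}^n g_i(t+d_i)=\rho(d)\int G(t+s)\,f_d(ds)\qquad\text{for almost all }(t,d).\tag{3}$$

All functions and measures in Equation 3 are unknown. The only property of $f_d$ that we need is that its support shrinks to the origin as $d\to0$.

## 4 Arbitrary Means: The General Solution

**Definition** A random vector $T$ is a *mean* of $U_1,\dots,U_n$ if for every $\varepsilon>0$ there is $\delta>0$ such that, almost surely,

$$\max_{i,j}|U_i-U_j|<\delta\quad\Longrightarrow\quad \max_i|T-U_i|\le\varepsilon .$$

For example, any random point of the convex hull of the $U_i$, or of the smallest box containing them, is a mean.

We define three kinds of *blocks* $(T,U_1,\dots,U_n)$. The gamma variables below are independent, with unit scale and arbitrary positive shapes.

- **Normal block** (any dimension). The $U_i$ are independent normal vectors with positive definite precision matrices $P_i$, and $T=(\sum_iP_i)^{-1}\sum_iP_iU_i$.
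- **Gamma block** (dimension one). For constants $b_i>0$,
$$U_i=\log(\gamma_i/b_i),\qquad T=\log(\gamma_+/b_+).$$
- **Dirichlet block** (any dimension $q\ge1$). For real constants $u_1,\dots,u_q$,
$$U_{ij}=u_j+\log(\gamma_{ij}/\gamma_{i0}),\qquad T_j=u_j+\log(\gamma_{+j}/\gamma_{+0}).$$

**Theorem 3** *Let $U_1,\dots,U_n$, $n\ge2$, be independent random vectors in $\mathbb R^p$, and let $T$ be a random vector in $\mathbb R^p$. The following are equivalent.*

1. *$T$ is a mean of the $U_i$, has a positive $C^2$ density on $\mathbb R^p$, and is independent of $(U_1-T,\dots,U_n-T)$.*
2. *For some invertible matrix $F$, the coordinates of $(FT,FU_1,\dots,FU_n)$ split into independent groups, each distributed as a normal, gamma or Dirichlet block.*

It is easy to see that 2 implies 1. In a normal block, $T$ is uncorrelated with the residuals. In the other blocks, $T$ is a function of gamma sums and the residuals are functions of the corresponding proportions. In each block $T$ is a mean with a positive smooth density. These properties are preserved by independent products and invertible linear maps.

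The converse is proved in Appendix A.2. We expand Equation 3 to second order at $d=0$. A dimension count shows that the Hessian of $\log G$ is a quadratic polynomial in its gradient. Positivity of the measures $f_d$ fixes the sign of the quadratic part, and we then classify the polynomials that can occur.

The hypothesis that $T$ is a mean cannot be omitted, because adding arbitrary independent noise to $U_1$ preserves the other hypotheses. Nor can $C^2$ be weakened to Lipschitz. For independent standard exponential variables $E_i,E_i'$, take

$$U_i=E_i-E_i',\qquad T=\min_iE_i-\min_iE_i' .$$

Then $\min_iU_i\le T\le\max_iU_i$, and lack of memory makes $T$ independent of the residuals. But $T$ has a Laplace density.

In this example the residuals have atoms. When they have densities, as they do under Assumption 1, smoothness can be derived.

**Lemma 4** *Let the $U_i$ be independent, and let $T$ be independent of $R$. Suppose that $\min_iU_{ij}\le T_j\le\max_iU_{ij}$ for all $j$, that each $R_i$ has a density, and that $T$ has a locally bounded, almost everywhere positive density. Then $T$ has a positive $C^\infty$ density.*

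The proof is in Appendix A.3.

## 5 Dirichlet Priors: Local Independence After One Observation

Theorem 2 applies to any node of a complete network of any size. Compared with the Dirichlet case, the prior on that node's table gains only the scales $c_j$ and, for a binary node, the exponent $\lambda$. Local independence is useful in learning when it persists as data arrive. Requiring this for one observation already removes the extra parameters.

**Theorem 5** *Suppose that a prior satisfies Assumptions 1–3, and that Assumption 3 also holds for the posterior given some single complete observation. Then $\lambda=1$ and $c_1=\dots=c_k$. Thus $Z_i$ is Dirichlet$(a_{i1},\dots,a_{ik})$ and $y$ is Dirichlet$(a_{+1},\dots,a_{+k})$. If $n\le k$, the whole prior is Dirichlet.*

**Proof:** Observing $(i,j)$ multiplies the prior by $y_jw_{ij}$. The posterior therefore satisfies Assumptions 1 and 2, and Theorem 2 applies to it, with parameters $a',c',\lambda'$. For $t\in\mathbb R^k$ put

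$$L(t)=a_{++}\log\sum_l(e^{t_l}/c_l)^{1/\lambda},\qquad L_0(t)=\log\sum_le^{t_l},$$

and define $L'$ like $L$ from the posterior parameters. On the hyperplane $t_k=0$, the prior log density of $T$ is an affine function minus $L$. The observation adds $t_j-L_0$ and a constant. So $L'-L-L_0$ is affine on this hyperplane. Each term has constant slope in the direction $(1,\dots,1)$, so the difference is affine on $\mathbb R^k$.

Choose $h$ with $c_h$ maximal, and restrict to the line on which $t_h=s$ and the other coordinates are zero. The derivative of $L$ in $s$ is meromorphic, with residue $a_{++}$ at each of its poles

$$b+\lambda\pi\sqrt{-1}\,(2\mathbb Z+1),\qquad b=\lambda\log\sum_{l\ne h}(c_h/c_l)^{1/\lambda}.$$

The same holds for $L'$, and for $L_0$ with exponent $1$, residue $1$ and real part $\log(k-1)$.

All residues are positive, so the pole set of $L'$ is the union of the other two. Hence the real parts agree and $\lambda'=\min(\lambda,1)$. One of the two sets thus contains the other, and a common pole gives $a'_{++}=a_{++}+1$. Every pole must then be common, so $\lambda=1$. Finally, $\sum_{l\ne h}c_h/c_l=k-1$ forces all $c_l$ to equal $c_h$. ■

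## 6 Discussion

Theorem 3 offers a reason for the recurrence of the Dirichlet distribution in this subject. Among positive smooth laws, independence of a mean and its residuals admits only three blocks. The Dirichlet block is the only one in which the mean is not determined by the vectors being averaged. A prior with a density makes the weights in Bayes' rule random given the rows, so it selects this block.

The theorem can also be read as a statement about splitting one observation $T$ from a location family into independent observations $T+R_i$ by adding noise. Data thinning [5] requires $T$ to be recoverable from the pieces. The Dirichlet block, which includes the logistic distribution, gives a splitting without this property.

Some questions remain. We have not classified solutions in which the density of $y$ fails to be locally bounded. We have also not classified the nonsmooth solutions of Equation 3, which include the Laplace example. Finally, replacing translations by triangular matrices leads to a version of the problem that has Wishart solutions, and our argument does not cover it.

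## A Proofs and Derivations

For a positive $C^2$ density $G$ on $\mathbb R^p$, write

$$\Lambda=-\log G,\qquad m=\nabla\Lambda,\qquad H=\nabla^2\Lambda .$$

The symbols $\succ$ and $\succeq$ refer to the positive definite order. We often use the following consequence of Fubini's theorem.

(∗) A positive function whose logarithm is convex on every line in some fixed direction is not integrable.

### A.1 Useful Lemmas

**Lemma 6** *Let $G$ be a positive $C^2$ density on $\mathbb R^p$.*

*(a) No nonzero differential operator with constant coefficients annihilates $G$.*

*(b) No nonzero polynomial vanishes on the range of $m$.*

**Proof:** (a) The symbol of such an operator vanishes wherever the Fourier transform of $G$ does not, hence near the origin.

(b) Let $q$ be a nonzero polynomial of least degree with $q(m)\equiv0$. By minimality, the $C^1$ vector field $v=(\nabla q)(m)$ is not identically zero. Differentiating $q(m)=0$ gives $Hv=0$. So $m$, and with it $v$, is constant along the integral curves of $v$. These curves are therefore entire straight lines, as in the classical method of characteristics.

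Take a small $(p-1)$-dimensional disc $\Delta$ to which $v$ is everywhere transversal. The map $(x,s)\mapsto x+sv(x)$ is injective on $\Delta\times\mathbb R$, because distinct integral curves do not meet. Its Jacobian $J(x,s)$ is a polynomial in $s$, nonzero at $s=0$. Hence

$$\int G\ \ge\int_\Delta G(x)\int_{\mathbb R}e^{-s\,v(x)\cdot m(x)}\,|J(x,s)|\,ds\,dx=\infty,$$

a contradiction. ■

The next lemma concerns the equation that defines quadratic variance functions of exponential families. The symmetry identity in its proof is a standard tool of that theory [4, 17]. Here $\Lambda$ need not be a cumulant function.

**Lemma 7** *Let $\Lambda$ be smooth on $\mathbb R^p$ with $\nabla^2\Lambda=V(\nabla\Lambda)\succ0$. Suppose that $V$ is a symmetric matrix polynomial of degree at most two, and that $m\mapsto e^\top V(m)e$ is concave for every $e$. Then, in suitable linear coordinates, $\Lambda$ is an affine function plus a sum of terms in disjoint groups of coordinates. Each term is a positive definite quadratic form, or has one of the forms*

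$$b\,e^{t_j},\qquad N\log\Big(1+\sum_{j\in B}b_je^{t_j}\Big),\qquad b,b_j,N>0 .\tag{4}$$

**Proof:** The range $M$ of $\nabla\Lambda$ is open and convex [18, Theorem 26.5]. The third derivatives of $\Lambda$ are

$$\sum_rV_{lr}(m)\,\frac{\partial V_{ij}}{\partial m_r}(m).\tag{5}$$

This expression is symmetric in $i,j,l$ on $M$, and hence as a polynomial.

*Step 1: lines.* Let $K$ be the space of directions of lines contained in $M$. For $m\in M$ and $w\in K$, the function $s\mapsto e^\top V(m+sw)e$ is concave and nonnegative on $\mathbb R$, so it is constant. Put $u(t)=H(t)^{-1}w$. By Equation 5, the third derivative of $\Lambda$ vanishes when one argument is $u(t)$. Differentiating $Hu=w$ then shows that $u$ is constant.

Thus $E_0=H(t)^{-1}K$ does not depend on $t$, and $H(t)$ is constant on $E_0$. The $H(t)$-orthogonal complement of $E_0$ is always $K^\perp$. So $\Lambda$ is a quadratic function on $E_0$ plus a function on $K^\perp$. The latter satisfies the hypotheses, and its gradient range contains no line. We may therefore assume that $M$, and hence $\overline M$, contains no line.

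*Step 2: a zero of $V$.* A nonempty closed convex set without lines has an exposed point [18, Corollary 18.5.3 and Theorem 18.6]. Subtracting a linear function from $\Lambda$, we may take this point to be $0$. So there is $e$ with $e\cdot m<0$ on $\overline M\setminus\{0\}$. We claim that $\nabla\Lambda(t+se)\to0$ as $s\to\infty$, uniformly for bounded $t$.

Fix $r>0$. By compactness and convexity, there is $\eta>0$ such that $e\cdot m\le-\eta|m|$ for all $m\in\overline M$ with $|m|\ge r$. Choose $t'$ with $e\cdot\nabla\Lambda(t')>-\eta r/2$. Convexity of $\Lambda$ gives

$$\big(\nabla\Lambda(t+se)-\nabla\Lambda(t')\big)\cdot\big(e+(t-t')/s\big)\ge0 .$$

For large $s$ this is impossible if $|\nabla\Lambda(t+se)|\ge r$, which proves the claim. Letting $s\to\infty$ in

$$\nabla\Lambda(u+se)-\nabla\Lambda(se)=\int_0^1V\big(\nabla\Lambda(\sigma u+se)\big)u\,d\sigma$$

gives $V(0)=0$.

*Step 3: the linear part.* Write $V(m)=L(m)-Q(m)$, with $L$ linear and $Q$ homogeneous quadratic. Concavity means $Q(m)\succeq0$, so $L(m)\succ0$ on $M$. Choose coordinates in which $L(m^0)=I$ for some $m^0\in M$.

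Define matrices $C_u$ by $C_um=L(m)u$. Symmetry of the degree one terms of Equation 5 says that $C_uC_v=C_vC_u$. Applying this to $m^0$ gives $L(v)u=L(u)v$, that is, $C_u=L(u)$. So the symmetric matrices $L(u)$ commute, and an orthogonal change of coordinates makes them all diagonal. The identity $L(v)u=L(u)v$ then forces $L(m)=\operatorname{diag}(\ell_jm_j)$, with $\ell_j\ne0$. After rescaling the coordinates, $L(m)=\operatorname{diag}(m_j)$. In particular, $m_j>0$ on $M$.

*Step 4: the quadratic part.* In this step $\partial_l=\partial/\partial m_l$. The degree two terms of Equation 5 show that

$$m_l\,\partial_lQ_{ij}+\delta_{ij}Q_{li}$$

is symmetric in $i,j,l$. For distinct indices this quadratic is divisible by $m_im_jm_l$, so it is zero. Thus for $i\ne l$,

$$Q_{il}=x\,m_i^2+q_{il}m_im_l+x'm_l^2$$

for some constants. Comparing the triples $(i,i,l)$ and $(i,l,i)$ gives

$$m_l\,\partial_lQ_{ii}=m_i\,\partial_iQ_{il}-Q_{il}=x\,m_i^2-x'm_l^2 .$$

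Hence $x=0$, and by symmetry $x'=0$. Consequently $Q_{ij}=q_{ij}m_im_j$ for all $i,j$, including $i=j$.

The degree three terms now show that $q_{ij}(q_{il}+q_{jl})$ is symmetric in $i,j,l$. Exchanging $j$ and $l$ gives

$$q_{jl}(q_{ij}-q_{il})=0 .$$

So columns $j$ and $l$ of $(q_{ij})$ coincide whenever $q_{jl}\ne0$. The matrix is therefore block diagonal. Each block is either a single zero or has all entries equal to one number $q$, which is positive because $Q\succeq0$.

*Step 5: integration.* The Hessian has the same block structure, so $\Lambda=\sum_B\Lambda_B$. Within a block,

$$\partial m_j/\partial t_l=m_j(\delta_{jl}-qm_l),\qquad\text{so}\qquad m_j=b_je^{t_j-q\Lambda_B}\quad\text{with }b_j>0.$$

For $q=0$ this gives the first form in Equation 4. For $q>0$ it gives $e^{q\Lambda_B}=b_0+q\sum_jb_je^{t_j}$. Positivity for all $t$ gives $b_0\ge0$, and strict convexity excludes $b_0=0$. This is the second form. ■

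### A.2 The Solution of the Functional Equation

We prove that statement 1 of Theorem 3 implies statement 2. As in [1, 10, 19], we pass from a functional equation to differential equations. The difference here is that the measures $f_d$ have no assumed regularity in $d$.

**Step 1: a pointwise equation.** Let $\varphi\ge0$ be a nonzero smooth function of compact support. Integrating Equation 3 against $\prod_{i<n}\varphi(d_i)$ gives

$$g_n(t)\prod_{i<n}\int g_i(t+x)\varphi(x)\,dx=\int G(t+s)\,\pi(ds)\quad\text{a.e.},\tag{6}$$

where $\pi$ is the law of $S$ weighted by $\prod_{i<n}\varphi(D_i)$. Each $g_i$ is almost everywhere positive, since $G$ is. So the factor multiplying $g_n$ is smooth and positive. If $\varphi$ is supported near $0$, then $\pi$ has compact support, because $T$ is a mean. Hence $g_n$ has a positive $C^2$ version. By symmetry, so does every $g_i$.

For almost every small $d$, Equation 3 now holds for all $t$. Given a small $x\in\mathbb R^p$, let such $d$ tend to $(x,0,\dots,0)$. The measures $\rho(d)f_d$ are supported in a fixed ball. Their masses are bounded, as we see by taking $t=0$. Pass to a weak limit. The supports of these limits shrink to $\{0\}$ as $x\to0$, and for $x=0$ the limit is a point mass at $0$. In particular, $\prod_ig_i$ is a constant multiple of $G$.

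Put $g=g_1$ and $h=G/g$. After normalization we have finite positive measures $\nu_x$, with supports shrinking to $\{0\}$, such that

$$g(t+x)\,h(t)=\int G(t+s)\,\nu_x(ds)\qquad\text{for all }t\text{ and all small }x.\tag{7}$$

Since $h\propto g_2\cdots g_n$, Hölder's inequality shows that $h^{1/(n-1)}$ is integrable.

**Step 2: expansion to second order.** Fix a direction $e$. For small real $\varepsilon$, define

$$c_\varepsilon=\nu_{\varepsilon e}(\mathbb R^p)-1,\qquad b_\varepsilon=\int s\,\nu_{\varepsilon e}(ds),\qquad N_\varepsilon=\int ss^\top\nu_{\varepsilon e}(ds).$$

For each $t$, Taylor's formula on both sides of Equation 7 gives

$$\varepsilon h\,\partial_eg+\tfrac12\varepsilon^2h\,\partial_e^2g+o(\varepsilon^2)=c_\varepsilon G+b_\varepsilon\cdot\nabla G+\tfrac12\operatorname{tr}(N_\varepsilon\nabla^2G)+o(\operatorname{tr}N_\varepsilon).\tag{8}$$

By Lemma 6(a), the derivatives of $G$ of order at most two are linearly independent. So the coefficients of a linear combination of them are determined linearly by its values at finitely many fixed points. Applying this to Equation 8 yields fixed triples $\xi_1,\xi_2$ with

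$$(c_\varepsilon,b_\varepsilon,N_\varepsilon)=\varepsilon\xi_1+\varepsilon^2\xi_2+o(\varepsilon^2)+o(\operatorname{tr}N_\varepsilon).$$

Add these relations for $\varepsilon$ and $-\varepsilon$. Since $N_{\pm\varepsilon}\succeq0$, we obtain $\operatorname{tr}N_{\pm\varepsilon}=O(\varepsilon^2)$. Thus the last error term is $o(\varepsilon^2)$, and the matrix component of $\xi_1$ is zero. Substituting back into Equation 8 at an arbitrary $t$ gives

$$h\,\partial_eg=(c\cdot e)\,G+(Ae)\cdot\nabla G,\tag{9}$$

$$h\,\partial_e^2g=c'(e)\,G+b'(e)\cdot\nabla G+\operatorname{tr}\big(N(e)\nabla^2G\big),\tag{10}$$

where $Ae=\lim b_\varepsilon/\varepsilon$ and $N(e)=\lim N_\varepsilon/\varepsilon^2$. The coefficients are unique. Hence those in Equation 9 are linear in $e$, as the notation indicates, and those in Equation 10 are quadratic in $e$. The Cauchy–Schwarz inequality $b_\varepsilon b_\varepsilon^\top\preceq(1+c_\varepsilon)N_\varepsilon$ gives

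$$N(e)\succeq(Ae)(Ae)^\top.\tag{11}$$

Dividing Equation 9 by $G=gh$ gives

$$\nabla\log g=c-A^\top m,\qquad\nabla\log h=-c-(I-A)^\top m.\tag{12}$$

By (∗), applied to $g$ and to $h^{1/(n-1)}$, both $A$ and $I-A$ are invertible.

**Step 3: the Hessian is quadratic in the gradient.** Let $\mathcal D_r$ be the span of the derivatives of $G$ of order at most $r$. Let $\mathcal P_r$ be the space of functions $q(m)G$, with $q$ a polynomial of degree at most $r$. By Lemma 6, both spaces have dimension $\binom{p+r}{r}$. Clearly $\mathcal P_1=\mathcal D_1$.

For directions $e$ and $u$, Equation 9 and the polarized form of Equation 10 show that

$$\partial_eg\,\partial_uh=\partial_u(h\,\partial_eg)-h\,\partial_u\partial_eg\in\mathcal D_2 .$$

By Equation 12, the left side is $G$ times a polynomial in $m$ with leading term $(Ae\cdot m)\big((I-A)u\cdot m\big)$. These leading terms span all homogeneous quadratics. Therefore $\mathcal P_2\subseteq\mathcal D_2$, and the dimensions force equality. Since $\nabla^2G=(mm^\top-H)G$, we conclude that

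$$H=V(m)\tag{13}$$

for a symmetric matrix polynomial $V$ of degree at most two. In particular, $G$ is smooth.

**Step 4: convexity.** Equation 13 and induction give $\mathcal D_r\subseteq\mathcal P_r$, and so $\mathcal D_r=\mathcal P_r$ for all $r$. Thus $(1+|m|^2)^rG$ is the image of $G$ under a differential operator with constant coefficients. Integrate it against $\chi(t/\ell)$, where $\chi\ge0$ is smooth, compactly supported and equal to $1$ near $0$. Integration by parts bounds the result uniformly in $\ell\ge1$. By Fatou's lemma, $(1+|m|^2)^rG$ is integrable.

It follows that all derivatives of $G$ are integrable. So $G$ has an integrable Fourier transform, tends to zero at infinity, and attains its maximum at some point $t^*$.

Suppose that $H(t_0)e=0$ for some $e\ne0$. Along any line with direction $u$, the gradient solves the ordinary differential equation $m'=V(m)u$. Uniqueness with $u=e$ gives $m(t_0+se)=m(t_0)$ for all $s$. Uniqueness with arbitrary $u$ then gives $m(t+se)=m(t)$ for all $t$ and $s$, contradicting (∗). So $H$ is everywhere nonsingular. Since $H(t^*)\succeq0$, we have $H\succ0$ everywhere.

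**Step 5: the sign of the quadratic part.** By Equation 12, $A^\top H(t)$ is symmetric. Thus $A$ is self-adjoint for each inner product $H(t)$. It is diagonalizable over $\mathbb R$, and its eigenspaces $E_\alpha$ are $H(t)$-orthogonal for all $t$. In adapted coordinates, $\Lambda=\sum_\alpha\Lambda_\alpha$, with $\Lambda_\alpha$ a function on $E_\alpha$. By Equation 12 and (∗), every eigenvalue satisfies $0<\alpha<1$.

Fix $\alpha$ and put $\kappa=\alpha(1-\alpha)$. For the rest of this step, $m$ and $H$ denote the gradient and Hessian of $\Lambda_\alpha$. For $e\in E_\alpha$, write the $E_\alpha$ block of $N(e)$ as $\alpha^2ee^\top+\mathcal S(ee^\top)$. Since $N$ is quadratic in $e$, this defines a linear map $\mathcal S$ on symmetric matrices. By Equation 11, $\mathcal S$ preserves the positive semidefinite cone.

Divide Equation 10 by $G$ and hold the coordinates outside $E_\alpha$ fixed. The left side becomes $-\alpha\,e^\top He+(c\cdot e-\alpha\,e\cdot m)^2$. Rearranging, and extending linearly from $ee^\top$ to all symmetric matrices $P$, we obtain

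$$\kappa\operatorname{tr}(PH)=\operatorname{tr}\big(\mathcal S(P)(H-mm^\top)\big)+b_P\cdot m+c_P\tag{14}$$

with constants $b_P,c_P$.

The derivatives of $G$ are integrable, so $\int mG=0$ and $\int(H-mm^\top)G=0$. Integrating Equation 14 against $G$ therefore gives

$$c_P=\kappa\int\operatorname{tr}(PH)\,G>0\qquad\text{for }P\succeq0,\ P\ne0 .$$

We now use the Perron–Frobenius theorem for cones [2, Chapter 1]. It states that a linear map preserving a closed, pointed convex cone with nonempty interior has an eigenvector in the cone whose eigenvalue is the spectral radius. Take such a $P$ for $\mathcal S$, with eigenvalue $\sigma$. At $t^*$ we have $m=0$, so Equation 14 reads

$$(\kappa-\sigma)\operatorname{tr}(PH)=c_P>0 .$$

Hence $\sigma<\kappa$. It follows that $(\kappa-\mathcal S)^{-1}=\sum_{r\ge0}\kappa^{-r-1}\mathcal S^r$ also preserves the cone. Taking $P=(\kappa-\mathcal S)^{-1}(ee^\top)$ in Equation 14 gives

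$$e^\top He=-m^\top\mathcal S(P)\,m+b_P\cdot m+c_P,$$

which is concave in $m$. So Lemma 7 applies to each $\Lambda_\alpha$. After merging the quadratic terms, $\Lambda$ itself has the form described in that lemma. We work in these coordinates from now on.

**Step 6: the joint law.** Equation 12 holds for each $g_i$, with some matrix $A_i$. So $-\nabla^2\log g_i=A_i^\top H$ is symmetric. Write

$$H=H_0+\sum_BH_B(t_B),$$

where $H_0$ is the constant Hessian of the quadratic term, $B$ runs over the other groups, and all matrices are padded with zeros. Each $H_B$ tends to zero as the coordinates of $t_B$ tend to $-\infty$. Hence $A_i^\top H_0$ and each $A_i^\top H_B(t_B)$ are symmetric.

The matrices $H_B(t_B)$ span all symmetric matrices supported on $B$. This is clear for the first form in Equation 4. For the second, they are $N(\operatorname{diag}(x)-xx^\top)$ with $x$ ranging over an open set, and a linear functional that vanishes on these must vanish on every $xx^\top$.

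Consequently $A_i^\top xx^\top$ is symmetric for every $x$ supported on $B$. Every such $x\ne0$ is then an eigenvector of $A_i^\top$, so $A_i^\top$ acts on these vectors as a scalar. Also, $A_i^\top H_0$ is symmetric and has zero columns outside the quadratic group, so it is supported on that group.

Thus $g_i$ is a product over the groups of factors of the forms

$$e^{-t^\top P_it/2+a_i\cdot t},\qquad e^{a_it-b_ie^t},\qquad e^{\sum_ja_{ij}t_j}\Big(1+\sum_jb_je^{t_j}\Big)^{-N_i},$$

where in the third form the $b_j$ do not depend on $i$. Integrability forces $P_i\succ0$ in the first form and $a_i,b_i>0$ in the second. In the third it forces $a_{ij}>0$ and $a_{i0}:=N_i-\sum_ja_{ij}>0$.

These are the densities of $U_i$ in the three blocks. Moreover, $G\propto\prod_ig_i$ is the density of the corresponding block mean. Finally, the characteristic functions satisfy

$$\prod_i\phi_{U_i}(s_i)=\phi_T\Big(\sum_is_i\Big)\,\phi_R(s_1,\dots,s_n).$$

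Here $\phi_T$ is a product of exponentials and gamma functions, so it has no zeros. The law of $R$ is therefore the same as in the block model, and so is the law of $(T,U_1,\dots,U_n)$. ■

### A.3 The Proof of Lemma 4

For any compactly supported $\varphi$, the measure $\pi$ in Equation 6 now has compact support and an integrable density. Since $G$ is locally bounded and almost everywhere positive, the right side of Equation 6 is continuous and positive. So every $g_i$ has a positive continuous version.

Let $d\to0$ through values for which Equation 3 holds and $f_d$ satisfies the support restriction. The integral on the right tends to $G$ in $L^1$, and hence almost everywhere along a subsequence. The left side tends to $\prod_ig_i$. Thus $G=C\prod_ig_i$ almost everywhere, and we take this positive continuous version.

Suppose that $G\in C^r$, where $r\ge0$. Then every $g_i\in C^r$, by Equation 6. Fix a closed cube $\Omega$, and let $\omega$ be the modulus of continuity on $\Omega$ of the derivatives of $G$ of order $r$.

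Given $x\in\Omega$, choose a small cube $O$ centered at $x$ and a function $\varphi$ such that $O+\operatorname{supp}\varphi\subset\Omega$. Each coordinate of $T$ lies between the extreme coordinates of the $U_i$. Therefore $\pi$ is concentrated on the box

$$\{s:\ t+s\in\Omega\text{ for all }t\in O\cap\Omega\}.$$

Write the density of $\pi$ as a smooth function plus a remainder of $L^1$ norm at most $\varepsilon$, both supported in this box. On $O\cap\Omega$, the derivatives of order $r$ of the right side of Equation 6 then have modulus of continuity at most $C_\varepsilon\delta+\varepsilon\,\omega(\delta)$.

Do the same for every $g_i$, and cover $\Omega$ by the interiors of finitely many cubes $O$. Leibniz's rule applied to $G=C\prod_ig_i$ gives, for small $\delta$,

$$\omega(\delta)\le C'_\varepsilon\,\delta+C'\varepsilon\,\omega(\delta),$$

where $C'$ does not depend on $\varepsilon$. Choosing $\varepsilon<1/(2C')$ shows that $\omega(\delta)=O(\delta)$.

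So the weak derivatives of $G$ of order $r+1$ are locally bounded. Their convolutions with the density of $\pi$ are continuous. Equation 6 now gives $g_i\in C^{r+1}$, and hence $G\in C^{r+1}$. Induction completes the proof. ■

### A.4 The Proof of Theorem 2

Suppose that Assumptions 1–3 hold, and define $T$ and $U_i$ as in Section 3.1. By Equation 2, each $R_i$ has a density. Lemma 4 applies, so Theorem 3 gives a block decomposition with some matrix $F$. It remains to find which decompositions are compatible with Bayes' rule.

For $x\in\mathbb R^{k-1}$ and $\tau\in[0,1]$, let $\Psi_\tau(x)$ have coordinates $\log(1-\tau+\tau e^{x_j})$. With squares taken coordinatewise, we have uniformly in $\tau$

$$\Psi_\tau(\varepsilon x)=\tau\varepsilon x+\tfrac12\tau(1-\tau)\varepsilon^2x^2+O(\tau\varepsilon^3).\tag{15}$$

Call $(x,s)$ *attainable* if $((x,0,\dots,0),s)$ lies in the support of $(D,S)$. Equation 2 and compactness of the closed simplex of weights give

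$$(x,s)\text{ attainable}\quad\Longrightarrow\quad s=\Psi_\tau(x)\text{ for some }\tau\in[0,1].\tag{16}$$

In block coordinates, the support is the product of the supports of the blocks. In a Dirichlet block,

$$e^{T_j}=\sum_i(\gamma_{i0}/\gamma_{+0})\,e^{U_{ij}},$$

and the weights and the $U_i$ jointly have full support. So every pair $(x,\Psi_\tau(x))$ is attainable in that block. In a normal or gamma block, each $x\ne0$ is attainable with some $s\ne0$.

*There is exactly one block, and it is Dirichlet.* If there were no Dirichlet block, $T$ would be a function of the $U_i$, and $y$ a function of the rows. But $y=\sum_i\theta_{i+}Z_i$, the rows are almost surely distinct, and $(\theta_{i+})$ has a conditional density given the rows. So a Dirichlet block exists.

Suppose there is a second block. Choose $x$ such that $Fx$ has no zero coordinate. For small $\varepsilon>0$ there is an attainable pair $(\varepsilon x,s)$ with $Fs$ zero on the Dirichlet block and nonzero on the second block. By Equation 16, $s=\Psi_\tau(\varepsilon x)$, and $\tau>0$ because $s\ne0$. Equation 15 gives $Fs=\tau\varepsilon(Fx+O(\varepsilon))$, which has no zero coordinate. This is a contradiction.

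*The case $k=2$.* Here $F$ is a nonzero scalar. Exchanging the two columns of gamma variables if necessary, we may assume $F>0$. Put $\lambda=1/F$.

*The case $k\ge3$.* For $x\ne0$, Equation 16 gives $\Psi_{1/2}(\varepsilon Fx)=F\Psi_\tau(\varepsilon x)$ for some $\tau=\tau(\varepsilon)$. The first order terms in Equation 15 show that $\tau\to1/2$. Comparing second order terms modulo the line spanned by $Fx$ gives a scalar $\ell(x)$ such that every row $f$ of $F$, viewed as a linear form, satisfies

$$f(x)^2-f(x^2)=\ell(x)f(x).\tag{17}$$

Write $f(x)=\sum_jf_jx_j$. The quadratic form $\sum_jf_jx_j^2$ vanishes on the hyperplane $f=0$, so it has rank at most two. If it has two nonzero coefficients $f_j,f_l$, evaluating at $x_j=f_l$, $x_l=-f_j$ gives $f_j+f_l=0$. With the convention $x_k=0$, every row is therefore

$$f(x)=\mu(x_j-x_l)$$

for some $\mu\ne0$ and some pair of states $\{j,l\}$.

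Wherever $f(x)\ne0$, Equation 17 becomes $-\ell(x)=(1-\mu)x_j+(1+\mu)x_l$. Regard these coefficients as a vector in $\mathbb R^k$, supported on $\{j,l\}$. Its entries sum to $2$, and its first $k-1$ entries are determined by $\ell$. So it is the same vector for all rows.

Since $F$ is invertible, its $k-1\ge2$ rows have distinct pairs. The common vector is thus supported on a single state $l$ that belongs to every pair. Writing each row with this $l$, we get $\mu=1$. The rows of $F$ are therefore $x_j-x_l$ for $j\ne l$, so $F$ only changes the reference state of the log-ratios. Put $\lambda=1$.

*Conclusion.* In both cases, $(y,Z_1,\dots,Z_n)$ has the law given by $y_j\propto c_j\gamma_{+j}^\lambda$ and $z_{ij}\propto c_j\gamma_{ij}^\lambda$, for some positive $c_j$. By Equation 2, $y$ and the ratios $r_{ij}=w_{ij}/w_{ik}$ are distributed as in step 1 of the construction. The vector $v_i=w_{ik}$ lies in the set of step 2. By Assumption 2, its conditional law given $(y,r)$ depends only on $r$. Finally, $\theta_{ij}=y_jv_ir_{ij}$, as in step 3. ■
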